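\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{microtype}
\usepackage[round,authoryear]{natbib}
\usepackage{hyperref}

\hypersetup{colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dd}{\,\mathrm{d}}

\title{An elementary characterisation of Kullback--Leibler approximation
by finite Gaussian mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
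Nguyen (2026) proved that a density can be approximated in Kullback--Leibler
(KL) divergence by finite Gaussian mixture models (GMMs) only if its second
moment is finite, and that the converse holds on a finite log-moment class and
on two support-aware classes. We give one short proof of a stronger statement:
an arbitrary density $f$ on $\R^d$ is approximable if and only if its second
moment and $\int f\log_+f$ are both finite. Every other density is at infinite
divergence from every finite GMM. Sufficiency follows from dominated
convergence once a small Gaussian component is held fixed, and necessity from a
pointwise inequality. No continuity, positivity or support geometry is assumed,
and no earlier theorem on mixture approximation is used.
\end{abstract}

\medskip
\noindent\textbf{Keywords.} Gaussian mixtures; Kullback--Leibler divergence;
density approximation; entropy; dominated convergence

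\section{Introduction}\label{sec:intro}

Finite Gaussian mixture models (GMMs) are among the most common tools for
modelling an unknown probability density; see \citet{McLachlanPeel2000}. They
form the convex set $\M$ of densities
\[
g(x)=\sum_{j=1}^m\pi_j\,\varphi(x;\mu_j,\Sigma_j),
\qquad m\in\mathbb N,\quad \pi_j\ge0,\quad \sum_{j=1}^m\pi_j=1,
\]
where $\varphi(\cdot;\mu,\Sigma)$ is the normal density on $\R^d$ with mean
$\mu$ and covariance $\Sigma\succ0$. When data have density $f$, maximum
likelihood aims at the model that minimises the Kullback--Leibler (KL)
divergence
\[
\KL(f\|g)=\int_{\R^d}f(x)\log\!\left(\frac{f(x)}{g(x)}\right)\dd x;
\]
see \citet{White1982}. It is therefore natural to ask for which $f$ this
divergence can be made arbitrarily small over $\M$.

In $\mathcal L^1$, and in the sense of almost everywhere convergence, every
density is a limit of finite GMMs; see, for example, \citet{NguyenEtAl2020}.
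The KL divergence is more demanding, since it penalises any region where $g$ is
much smaller than $f$. \citet{LiBarron2000} obtain rates when the likelihood
ratios of the components are bounded, and \citet{vanderHoekElliott2024} work
under conditions motivated by nonlinear filtering. In the Bayesian literature,
\citet{WuGhosal2008} and \citet{NoretsPelenis2012} bound the approximant below
by a local infimum of $f$, which leads to hypotheses on the local oscillation
of $\log f$.

The closest earlier work is \citet{Nguyen2026}, whose main results concern the
equivalence
\begin{equation}\label{eq:equiv}
\inf_{g\in\M}\KL(f\|g)=0
\quad\Longleftrightarrow\quad
\int_{\R^d}\|x\|^2f(x)\dd x<\infty.
\end{equation}
That paper proves the forward implication for every density (Theorem~3.4) and
reduces the converse to a uniform-integrability criterion (Theorem~3.5). It
then establishes \eqref{eq:equiv} for continuous strictly positive densities
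with $\int f\log_+f<\infty$ (Theorem~4.2), where $\log_+t=\log\max\{t,1\}$, and
for a fixed-scale and a countable-scale support-aware class (Theorems~4.12
and~4.20). The first class is treated through a theorem on uniform
approximation over balls, together with tail estimates. The other two rest on
the approximation theorem of \citet{NoretsPelenis2012}. The paper also shows
that these classes miss some approximable densities, and asks whether zeros of
$f$ can be allowed without assumptions on the geometry of the support.

We make two contributions. First, we replace these separate arguments by a
single one, which needs only dominated convergence and the fact that Gaussian
smoothing converges in $\mathcal L^1$. Second, since the argument uses no
regularity of $f$, it identifies all approximable densities
(Theorem~\ref{thm:main}) and answers the question just mentioned. Each of the
five theorems listed above follows.

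The ingredients are familiar. Mixing in a small multiple of a reference density
to control the KL divergence is the device behind the estimator of
\citet{BarronEtAl1992}; in importance sampling the same construction is called
a defensive mixture \citep{Hesterberg1995}. Both \citet{NoretsPelenis2012} and
\citet{Nguyen2026} add a Gaussian component to cover the tails, and smoothing
followed by dominated convergence is the scheme of \citet{WuGhosal2008}. The
simplification comes from the order of the limits. We keep the added component
and its weight \emph{fixed} while the rest of the mixture converges to $f$, so
that it supplies a dominating function on the whole space. Its weight is sent
to zero only at the end.

Section~\ref{sec:notation} fixes conventions, and Section~\ref{sec:main} proves
the characterisation. Section~\ref{sec:classes} deduces \eqref{eq:equiv} on the
classes of \citet{Nguyen2026}. Section~\ref{sec:counter} shows that neither of
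our two conditions is redundant, and Section~\ref{sec:conclusion} concludes.
The standard smoothing lemma is proved in Appendix~\ref{app:aux}.

\section{Notation and technical preliminaries}\label{sec:notation}

A density is a measurable function $\R^d\to[0,\infty)$ with Lebesgue integral
one. The target density is $f$, its law is $F$, and integrals without a stated
domain are over $\R^d$. We abbreviate
$\varphi_\sigma=\varphi(\cdot;0,\sigma^2I_d)$ and write $*$ for convolution.
The two conditions that will characterise approximability are
\begin{equation}\label{eq:moments}
\int\|x\|^2\dd F(x)<\infty
\qquad\text{and}\qquad
\int\log_+f\dd F<\infty.
\end{equation}
We call these integrals the second moment and the log-moment of $f$.

We often use $\log_+(st)\le\log_+s+\log_+t$. If $g$ is a strictly positive
density, then $\log_+t\le t$ gives $\int\log_+(g/f)\dd F\le1$. Thus
$\KL(f\|g)$ is well defined, and
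\begin{equation}\label{eq:finite}
\KL(f\|g)<\infty
\quad\Longleftrightarrow\quad
\int\log_+(f/g)\dd F<\infty.
\end{equation}
Also $\KL(f\|g)\ge0$, because $f\log(f/g)\ge f-g$.

\section{Sufficiency, necessity and a characterisation theorem}\label{sec:main}

\subsection{Domination of the log-ratios}

We start with the construction of the approximating mixtures.

\begin{proposition}[Sufficiency]\label{prop:suff}
If a density $f$ satisfies \eqref{eq:moments}, then
$\inf_{g\in\M}\KL(f\|g)=0$.
\end{proposition}

\begin{proof}
Fix $\varepsilon\in(0,1)$, and for any density $h$ put
\[
J(h)=\int\log_+\!\left(\frac{f}{h+\varepsilon\varphi_1}\right)\dd F.
\]
Clearly $J(f)=0$. Whatever $h$ is, the integrand at $x$ lies between $0$ and
\[
\log_+\!\left(\frac{f(x)}{\varepsilon\varphi_1(x)}\right)
\le\log_+f(x)+\frac{\|x\|^2}{2}+\log\frac{(2\pi)^{d/2}}{\varepsilon},
\]
which is $F$-integrable by \eqref{eq:moments}. By dominated convergence,
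\begin{equation}\label{eq:cont}
J(h_n)\to J(h)\qquad\text{whenever }h_n\to h\text{ almost everywhere.}
\end{equation}
Since $f*\varphi_{\sigma_n}\to f$ almost everywhere for some sequence
$\sigma_n\downarrow0$ (Lemma~\ref{lem:smooth}), we may fix $\sigma>0$ with
$J(f*\varphi_\sigma)<\varepsilon$.

Let $T_n(y)=\lfloor ny\rfloor/n$, coordinatewise, if $\|y\|\le n$, and
$T_n(y)=0$ otherwise. Each $T_n$ takes finitely many values, so
\[
h_n(x)=\int\varphi_\sigma(x-T_n(y))\dd F(y)
=\sum_{\mu\in T_n(\R^d)}F(\{T_n=\mu\})\,\varphi_\sigma(x-\mu)
\]
belongs to $\M$. As $T_n(y)\to y$ and $\varphi_\sigma$ is bounded and
continuous, dominated convergence gives $h_n(x)\to(f*\varphi_\sigma)(x)$ for
every $x$. By \eqref{eq:cont}, $J(h_n)<\varepsilon$ for some $n$. For this $n$,
the mixture $g=(h_n+\varepsilon\varphi_1)/(1+\varepsilon)\in\M$ satisfies
\[
\KL(f\|g)\le\log(1+\varepsilon)+J(h_n)<2\varepsilon.\qedhere
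\]
\end{proof}

\subsection{Both moments are always necessary}

For the converse we need only a Gaussian upper bound on the mixture.

\begin{proposition}[Necessity]\label{prop:nec}
If $\KL(f\|g)<\infty$ for some $g\in\M$, then $f$ satisfies
\eqref{eq:moments}.
\end{proposition}

\begin{proof}
Choose $a>0$ with $\Sigma_j^{-1}\succ4aI_d$ for every component of $g$. Then
$g(x)e^{2a\|x\|^2}$ is bounded by some constant $C\ge1$. Hence
\[
L(x)=\log_+\!\left(f(x)e^{2a\|x\|^2}\right)
\le\log_+\!\left(\frac{f(x)}{g(x)}\right)+\log C
\]
is $F$-integrable, by \eqref{eq:finite}. Since $\log_+f\le L$, the log-moment
is finite. At each $x$, either $f(x)\le e^{-a\|x\|^2}$ or $L(x)\ge a\|x\|^2$.
In both cases
\[
\|x\|^2f(x)\le\|x\|^2e^{-a\|x\|^2}+a^{-1}L(x)f(x),
\]
and the right-hand side has finite Lebesgue integral.
\end{proof}

\subsection{The characterisation theorem}

\begin{theorem}\label{thm:main}
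For every density $f$ on $\R^d$,
\[
\inf_{g\in\M}\KL(f\|g)=
\begin{cases}
0,&\text{if }\displaystyle\int\bigl(\|x\|^2+\log_+f(x)\bigr)f(x)\dd x<\infty,\\[6pt]
\infty,&\text{otherwise.}
\end{cases}
\]
In particular, the forward implication of \eqref{eq:equiv} holds for every
density, and the equivalence holds for every density with finite log-moment.
\end{theorem}

\begin{proof}
The first case is Proposition~\ref{prop:suff}, and the second is
Proposition~\ref{prop:nec}.
\end{proof}

\begin{remark}
Proposition~\ref{prop:nec} contains Theorem~3.4 of \citet{Nguyen2026}. The meta
theorem of that paper, Theorem~3.5, asserts \eqref{eq:equiv} on any class in
which each $f$ with finite second moment admits $g_m\in\M$ such that
$f/g_m\to1$ $F$-almost everywhere and $(\log_+(f/g_m))_{m\ge1}$ is uniformly
integrable under $F$. This too follows from Theorem~\ref{thm:main}. Indeed, the
integrability of the single function $\log_+(f/g_1)$ makes the infimum finite,
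by \eqref{eq:finite}, and hence zero.
\end{remark}

\begin{remark}
The principle behind Proposition~\ref{prop:suff} is that, within a convex
family, almost everywhere approximation implies KL approximation as soon as one
member is at finite divergence. We claim no novelty for this principle, which
can also be deduced from the existence theorem for reverse information
projections of \citet{Li1999}, restated in \citet[Theorem~1]{LardyEtAl2023}.
The proof above makes no use of that theory.
\end{remark}

\section{Classes on which equivalence holds}\label{sec:classes}

By Theorem~\ref{thm:main}, to prove \eqref{eq:equiv} on a class it suffices to
check that its members have finite log-moment.

\subsection{The finite log-moment class and its subclasses}

\begin{corollary}\label{cor:ent}
The equivalence \eqref{eq:equiv} holds for every density with
$\int f\log_+f\dd x<\infty$. In particular, it holds if $f\in\mathcal L^p$ for
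some $p\in(1,\infty]$. It also holds if $\int\Phi(f(x))\dd x<\infty$ for a
measurable $\Phi\ge0$ such that $t\log_+t\le A\Phi(t)+Bt$ for all $t\ge0$ and
some constants $A,B\ge0$.
\end{corollary}

\begin{proof}
The first claim is part of Theorem~\ref{thm:main}. For the others, bound
$f\log_+f$ by $f^p/(p-1)$ when $p<\infty$, by $f\log_+\|f\|_\infty$ when
$p=\infty$, and by $A\Phi(f)+Bf$ in the last case.
\end{proof}

Restricted to continuous strictly positive densities, this is Theorem~4.2 and
Corollaries~4.4, 4.6 and~4.9 of \citet{Nguyen2026}.

\subsection{The support-aware classes}

The next definition keeps only the part of the support-aware hypotheses that we
need.

\begin{definition}\label{def:osc}
A density $f$ has \emph{summable log-oscillation} if $\{f>0\}$ has a finite or
countable measurable partition into sets $Y_\ell$, of masses
$p_\ell=F(Y_\ell)$, with the following properties. For each $\ell$ with
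$p_\ell>0$ there are $r_\ell>0$ and cubes $C_\ell(y)\ni y$ of side $r_\ell$,
for $y\in Y_\ell$, such that, with $f_\ell=f\mathbf 1_{Y_\ell}/p_\ell$,
\[
D_\ell(y)=\log\!\left(\frac{f_\ell(y)}{\inf_{z\in C_\ell(y)}f_\ell(z)}\right)
\in[0,\infty]
\]
is measurable on $Y_\ell$. Moreover,
\begin{equation}\label{eq:sums}
\sum_{\ell:p_\ell>0}\int_{Y_\ell}D_\ell\dd F<\infty,
\qquad
\sum_{\ell:p_\ell>0}p_\ell\log_+(1/r_\ell)<\infty.
\end{equation}
\end{definition}

The countable-scale class $\mathcal F_{\mathrm{CSSA}}$ of
\citet[Definition~4.14]{Nguyen2026} is defined by these requirements together
with continuity and cube-thickness conditions on each piece. The fixed-scale
class $\mathcal F_{\mathrm{FSSA}}$ (Definition~4.11 there) is its one-piece
case. The following corollary therefore contains Theorems~4.12 and~4.20 of that
paper. The estimate in its proof is a shortened form of the one in Lemma~4.17
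and Proposition~4.18 there.

\begin{corollary}\label{cor:support}
The equivalence \eqref{eq:equiv} holds for every density with summable
log-oscillation, and hence on $\mathcal F_{\mathrm{FSSA}}$ and
$\mathcal F_{\mathrm{CSSA}}$.
\end{corollary}

\begin{proof}
Let $p_\ell>0$ and $y\in Y_\ell$. The density $f_\ell$ has infimum at most
$r_\ell^{-d}$ on any cube of side $r_\ell$, so
$f(y)\le f_\ell(y)\le e^{D_\ell(y)}r_\ell^{-d}$. Thus
\[
\log_+f(y)\le D_\ell(y)+d\log_+(1/r_\ell).
\]
Integrate over $Y_\ell$ with respect to $F$ and sum over $\ell$. By
\eqref{eq:sums} the log-moment is finite, and Theorem~\ref{thm:main} applies.
\end{proof}

\section{Counterexamples}\label{sec:counter}

The Cauchy density is bounded and has infinite second moment, so the first
condition in \eqref{eq:moments} cannot be omitted. Neither can the second, even
for continuous strictly positive targets.

\begin{proposition}\label{prop:counter}
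Let $d=1$, $s_n=\exp(-2^n)$ and $q_n=\varphi(\cdot;n,s_n^2)$. The density
$f=\sum_{n\ge1}2^{-n}q_n$ is continuous and strictly positive and has finite
second moment, but $\KL(f\|g)=\infty$ for every $g\in\M$.
\end{proposition}

\begin{proof}
If $|x-n|\ge1$, then $q_n(x)\le s_n^{-1}e^{-1/(2s_n^2)}\le1$. The series thus
converges locally uniformly, and $f$ is continuous. Positivity is clear, and
the second moment is $\sum_n2^{-n}(n^2+s_n^2)<\infty$. Finally,
$f\ge2^{-n}q_n$ gives
\[
\int\log_+f\dd F
\ge\sum_{n\ge1}2^{-n}\int q_n\log(2^{-n}q_n)\dd x
=\sum_{n\ge1}2^{-n}\left(2^n-n\log2-\tfrac12\log(2\pi e)\right)=\infty,
\]
and Proposition~\ref{prop:nec} finishes the proof.
\end{proof}

\begin{remark}
\citet[Proposition~5.4]{Nguyen2026} shows that the uniform density on a fat
Cantor set lies outside the finite log-moment and support-aware classes of that
paper, and proves its approximability by a separate construction. This density
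is bounded and compactly supported, so Theorem~\ref{thm:main} covers it
directly.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

A density is a KL limit of finite GMMs exactly when its second moment and its
log-moment are finite. Once a Gaussian component of fixed weight is present,
these two moments dominate the positive parts of all the log-ratios at once,
and almost everywhere approximation is enough. The continuity, positivity and
cube-thickness assumptions of earlier results can therefore be dropped, while
the oscillation assumptions serve only to bound the log-moment. The argument is
qualitative and gives no bound on the number of components needed for a
prescribed accuracy.

\appendix

\section{Auxiliary results}\label{app:aux}

The following lemma is classical; see \citet[Theorem~8.14]{Folland1999}. We
include the usual proof.

\begin{lemma}[Gaussian smoothing]\label{lem:smooth}
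For every density $f$ there is a sequence $\sigma_n\downarrow0$ such that
$f*\varphi_{\sigma_n}\to f$ almost everywhere.
\end{lemma}

\begin{proof}
By Tonelli's theorem,
\[
\|f*\varphi_\sigma-f\|_1
\le\int\|f(\cdot-\sigma z)-f\|_1\,\varphi_1(z)\dd z.
\]
The norm in the integrand is at most $2$, and it tends to $0$ as
$\sigma\downarrow0$ because translation is continuous in $\mathcal L^1$. Hence
$f*\varphi_\sigma\to f$ in $\mathcal L^1$. Every sequence converging in
$\mathcal L^1$ has a subsequence converging almost everywhere to the same
limit.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Barron et~al.(1992)]{BarronEtAl1992}
Barron, A.~R., Gy\"orfi, L., and van der Meulen, E.~C. (1992).
Distribution estimation consistent in total variation and in two types of
information divergence.
\emph{IEEE Transactions on Information Theory}, 38, 1437--1454.

\bibitem[Folland(1999)]{Folland1999}
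Folland, G.~B. (1999).
\emph{Real Analysis: Modern Techniques and Their Applications}, 2nd edition.
Wiley, New York.

\bibitem[Hesterberg(1995)]{Hesterberg1995}
Hesterberg, T. (1995).
Weighted average importance sampling and defensive mixture distributions.
\emph{Technometrics}, 37, 185--194.

\bibitem[Lardy et~al.(2023)]{LardyEtAl2023}
Lardy, T., Gr\"unwald, P., and Harremo\"es, P. (2023).
Reverse information projections and optimal e-statistics.
arXiv:2306.16646.

\bibitem[Li(1999)]{Li1999}
Li, J.~Q. (1999).
\emph{Estimation of Mixture Models}. PhD thesis, Yale University.

\bibitem[Li and Barron(2000)]{LiBarron2000}
Li, J.~Q. and Barron, A.~R. (2000).
Mixture density estimation.
\emph{Advances in Neural Information Processing Systems}, 12, 279--285.

\bibitem[McLachlan and Peel(2000)]{McLachlanPeel2000}
McLachlan, G.~J. and Peel, D. (2000).
\emph{Finite Mixture Models}. Wiley, New York.

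\bibitem[Nguyen(2026)]{Nguyen2026}
Nguyen, H.~D. (2026).
Characterisations of Kullback--Leibler approximation by finite Gaussian
mixtures. arXiv:2604.10899.

\bibitem[Nguyen et~al.(2020)]{NguyenEtAl2020}
Nguyen, T.~T., Nguyen, H.~D., Chamroukhi, F., and McLachlan, G.~J. (2020).
Approximation by finite mixtures of continuous density functions that vanish at
infinity. \emph{Cogent Mathematics \& Statistics}, 7, 1750861.

\bibitem[Norets and Pelenis(2012)]{NoretsPelenis2012}
Norets, A. and Pelenis, J. (2012).
Bayesian modeling of joint and conditional distributions.
\emph{Journal of Econometrics}, 168, 332--346.

\bibitem[van der Hoek and Elliott(2024)]{vanderHoekElliott2024}
van der Hoek, J. and Elliott, R.~J. (2024).
Mixtures of multivariate Gaussians.
\emph{Stochastic Analysis and Applications}, 42, 737--752.

\bibitem[White(1982)]{White1982}
White, H. (1982).
Maximum likelihood estimation of misspecified models.
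\emph{Econometrica}, 50, 1--25.

\bibitem[Wu and Ghosal(2008)]{WuGhosal2008}
Wu, Y. and Ghosal, S. (2008).
Kullback Leibler property of kernel mixture priors in Bayesian density
estimation. \emph{Electronic Journal of Statistics}, 2, 298--331.

\end{thebibliography}

\end{document}
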